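# Computing the largest eigenpair of a symmetric matrix pair via optimization without saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unconstrained variational principles of Auchmuty and of Mongeau and Torki recover the largest eigenvalue of $Ax=\lambda Bx$ from matrix-vector products alone, but the other eigenvectors remain as saddle points. We ask how many products it takes to remove them.

Let $A$ and $B$ be symmetric and scaled so that $B\succeq I$ and the eigenvalues lie in $[1,2]$. Suppose that we know a lower bound $\gamma$ on $\lambda_1-\lambda_2$, and a normalized vector whose component along the leading eigenvector is at least a known number $\eta$. A random vector serves, with $\eta$ of order $(n\|B\|)^{-1/2}$. We construct a coercive $C^2$ function with exactly one critical point, which is a nondegenerate minimizer and contains the exact leading eigenvector. Its gradient costs $O(\ln(1/\gamma)\ln(1/\eta))$ products with $A$ and $B$, and no linear solve. Without the gap assumption, a quartic polynomial of the same cost discards every eigenvector whose eigenvalue is at most $\lambda_1-\gamma$.

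We then prove that this order of cost is optimal among deterministic principles valid under the same two assumptions, provided that $\eta\le\ln^{-2}(1/2\gamma)$ and $n\ge\ln(1/2\gamma)\ln(1/\eta)$.

**Key words:** Generalized eigenproblem, variational principles, saddle points, rational approximation, matrix-vector complexity.

**AMS Subject Classification:** 65F15, 49R05, 65K10, 41A20

## 1 Introduction

When the matrices in $Ax=\lambda Bx$ are too large to factorize, it is natural to seek the largest eigenpair by minimizing a function that involves them only through products with vectors. Auchmuty [1, 2] and Mongeau and Torki [12] proposed several such functions. Their local minimizers are leading eigenvectors, but they also have saddle points at the other eigenvectors. Mongeau and Torki single out saddle points as a source of difficulty. They point out that a shifted function of Auchmuty avoids all of them except the origin, if one knows a number between $\lambda_2$ and $\lambda_1$. That information is rarely available.

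We show in Section 2 that the shift can itself be made a variable of the minimization, with the help of a few auxiliary vectors. This gives two principles. The first is a quartic polynomial. For every normalized pair, all its local minimizers give leading eigenvectors. Under an overlap assumption, which a random vector satisfies with high probability, it also discards the eigenvectors whose eigenvalues are not close to $\lambda_1$. The second is our main result (Theorem 2.5): under the overlap assumption and a gap assumption, it has no critical point other than its minimizer.

Both principles cost more per evaluation than those of [12]. Section 3 shows that this is unavoidable, with a lower bound of the same order in the range stated in the abstract. We conclude in Section 4.

We now fix the notation. The matrices $A$ and $B$ are real, symmetric and $n$-by-$n$, with $n\ge2$. The eigenvalues of the pair are $\lambda_1\ge\dots\ge\lambda_n$. We write $\|x\|_B^2=\langle Bx,x\rangle$ and $t_+=\max\{t,0\}$. Throughout, we assume that
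$$B\succeq I,\qquad 1\le\lambda_n\le\lambda_1\le2 .$$
Given an interval containing the eigenvalues and a positive lower bound for $B$, this is arranged by scaling the matrices and adding a multiple of $B$ to $A$.

We fix $\gamma,\eta\in(0,10^{-3}]$ and a vector $b$ with $\|b\|_B=1$. The two assumptions, used only where stated, are:

- **(O)** some eigenvector $e_1$ for $\lambda_1$, with $\|e_1\|_B=1$, satisfies $\langle Bb,e_1\rangle\ge\eta$;
- **(G)** $\lambda_1-\lambda_2\ge\gamma$.

If $b=\theta/\|\theta\|_B$ with $\theta$ uniform on the unit sphere, then (O) holds with probability at least $1-\delta$ whenever $\eta\le\delta/\sqrt{n\|B\|}$. Indeed, $\|Be_1\|\ge1$, $\|\theta\|_B\le\|B\|^{1/2}$, and a given coordinate of $\theta$ lies in $[-t,t]$ with probability at most $t\sqrt n$.

A quantity is called *moderate* if it is at most $(\gamma\eta)^{-C}$ for an absolute constant $C$. For functions of several vector variables, distances are measured with $\|\cdot\|_B$ on each vector, and gradients with the dual norm.

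## 2 Variational principles for the largest eigenvalue

Our starting point is [12, Theorem 2.3], written here for a pair. Let
$$L(x):=\|x\|_B^2-\ln\langle Ax,x\rangle .$$

**Theorem 2.1 (Mongeau and Torki)**

*i) $L$ is coercive. Its minimum is $1-\ln\lambda_1$, attained at the eigenvectors for $\lambda_1$ with $\|x\|_B=1$.*

*ii) The critical points of $L$ are the eigenvectors with $\|x\|_B=1$. Those belonging to an eigenvalue smaller than $\lambda_1$ are saddle points.*

The shifted function of Auchmuty mentioned above is
$$P_\mu(x):=\|x\|_B^4-2\langle(A-\mu B)x,x\rangle .$$
Its critical points are $0$ and the eigenvectors for eigenvalues $\lambda>\mu$, normalized by $\|x\|_B^2=\lambda-\mu$.

Later work has extended these principles to Hilbert spaces [3] and to several eigenpairs [8], and has shown that gradient descent avoids their saddle points almost surely [11]. The saddle points are still present in these results, and in general almost sure avoidance gives no useful bound on the time spent near them [7].

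Three ways of eliminating them are known to us. The semidefinite formulation [15] is convex, but its unknown is an $n$-by-$n$ matrix. The convex reformulation of Shao, Chen and Bai [16] requires an accurate approximate eigenvector. Finally, one can run a Chebyshev iteration inside the objective, at a cost of order $\gamma^{-1/2}\ln(1/\eta)$ products per evaluation. The principles below replace $\gamma^{-1/2}$ by $\ln(1/\gamma)$.

The construction uses three classical ideas. We regard $\lambda_1$ as an extreme quantile of the spectral measure of $b$, and use the variational description of quantiles [9]. We smooth the function $t_+$ in that description by a product of the kind introduced by Newman [14]. We remove $B^{-1}$ by an exact penalty, in the manner of [6].

### 2.1 A polynomial that locates the largest eigenvalue

Let $p$ be the smallest even integer with $p\ge9\ln(1/\eta)$, so that $p>60$. Put $\sigma:=\gamma^2$ and $\sigma_j:=2^j\sigma$ for $0\le j\le J$, where $J$ is the first index with $\sigma_J\ge2$. Set
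$$m:=p(J+1)=O\big(\ln(1/\gamma)\ln(1/\eta)\big),\qquad \varphi(\omega):=2p\sum_{j=0}^J\arctan(\omega/\sigma_j).$$
The function $\varphi$ increases from $0$ to $m\pi$ on $[0,\infty)$. Define $\omega_l$ by $\varphi(\omega_l)=l\pi$ for $0\le l<m$, and let
$$c_0:=\Big(2p\sum_j\sigma_j\Big)^{-1},\qquad c_l:=1/\varphi'(\omega_l)\quad(1\le l<m).$$
We have $\varphi'\le4p/\sigma$, $\varphi(\sigma)\ge p\pi/2$ and $m\pi-\varphi(\omega)\le16p/\omega$. Hence $c_0\ge1/(16p)$ and, for $1\le l<m$,
$$c_l\ge\frac{\sigma}{4p},\qquad \omega_l-\omega_{l-1}\ge\frac{\pi\sigma}{4p},\qquad \omega_l\le6p,\qquad \omega_{p/2}\le\sigma. \tag{1}$$
In particular, $m$, $e^p$, $1/c_l$, $\omega_l$ and $1/\omega_l$ are moderate.

For $\mu\in\mathbb R$ and vectors $Y=(y_1,\dots,y_{m-1})$, $Z=(z_1,\dots,z_{m-1})$ of $\mathbb R^n$, define
$$G(\mu,Y,Z):=\frac{c_0}{2}\big(\mu-\langle Ab,b\rangle\big)^2-\Big(\frac12-\frac{\eta^2}{4}\Big)\mu+\sum_{l=1}^{m-1}c_l\Big(\|y_l-b\|_B^2+\frac{W(\mu,y_l,z_l)}{\omega_l^2}\Big), \tag{2}$$
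where
$$W(\mu,y,z):=2\langle Ay,z\rangle-\langle Bz,z\rangle+2\|Bz-Ay\|^2-2\mu\langle Ay,y\rangle+\mu^2\langle By,y\rangle .$$
This is a polynomial of degree four. Each index $l$ contributes five products to its value and gradient: $Ay_l$, $By_l$, $Bz_l$, $B(Bz_l-Ay_l)$ and $A\big(z_l-2(Bz_l-Ay_l)\big)$.

The variables $Z$ serve only to avoid $B^{-1}$. With $d:=z-B^{-1}Ay$, we have
$$W(\mu,y,z)=\|(B^{-1}A-\mu I)y\|_B^2+\langle(2B^2-B)d,d\rangle,\qquad 2B^2-B\succeq B .$$
The linear change of variables $(y,z)\mapsto(y,d)$ and its inverse have norm at most $3$. After this change, the $d_l$ appear only in a separate positive definite quadratic form, whose inverse has moderate norm by (1). Everything else is expressed through $B^{-1}A$ and the $B$-inner product. This remains true of the principles below.

In all proofs of this section we may therefore drop $Z$, and take $B=I$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $b_1\ge\eta$ under (O). Then $W=\|(A-\mu I)y\|^2$, and $G$ is clearly coercive.

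The coefficients in (2) come from the rational function
$$k(t):=\frac{t}{1-\beta(t)},\qquad \beta(t):=\prod_{j=0}^J\Big(\frac{\sigma_j-t}{\sigma_j+t}\Big)^{2p}.$$

**Lemma 2.2** *The function $k$ has the following properties.*

*i) $k(t)=k(0)+\dfrac t2+\dfrac{c_0}{2}t^2+\displaystyle\sum_{l=1}^{m-1}c_l\frac{t^2}{t^2+\omega_l^2}$. In particular, $k'(t)\ge\frac12+c_0t$ for $t\ge0$.*

*ii) $k''\ge e^{-p}/\sigma$ on $[-\sigma/10,0]$, and $|k''|\le e^{-3p/2}/\sigma$ on $[-2,-\sigma]$.*

*iii) $k'\le\eta^2/50$ on $(-\infty,-\sigma/10]$, and $k'\ge-\eta^2/50$ on $[-2,\infty)$.*

**Proof:** Write $k=\frac t2(1+f)$ with $f:=(1+\beta)/(1-\beta)$. If $N(t):=\prod_j(\sigma_j+t)^{2p}$, then
$$f(t)=\frac{N(t)+N(-t)}{N(t)-N(-t)} .$$
The denominator has degree $2m-1$, and $f$ is odd with $f(t)\sim c_0t$ at infinity. Since $f(i\omega)=-i\cot\varphi(\omega)$, the $2m-1$ points $0,\pm i\omega_1,\dots,\pm i\omega_{m-1}$ are poles, with residues $1/\varphi'(\omega_l)$. There are no others, and the partial fraction expansion gives i). It also shows that $k''$ is even.

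Let $0<t\le\sigma/10$. Then $\beta=e^{-2\psi}$, where $\psi(t):=2p\sum_j\operatorname{artanh}(t/\sigma_j)$. Thus $f=\coth\psi$ and
$$2k''\sinh^2\psi=2\psi'\,(t\psi'\coth\psi-1)-t\psi'' .$$
Put $s:=\min\{\psi,1\}$. Convexity of $\psi$ gives $t\psi'\ge\psi$, and $\psi\coth\psi-1\ge s^2/4$. Since $\psi\ge2pt/\sigma$, we have $t/\sigma\le s/10$, so
$$t\psi''\le\frac{2t^2}{\sigma^2-t^2}\,\psi'\le\frac{s^2}{4}\psi' .$$
Using $\sinh\psi\le se^{\psi}$, $\psi'\ge2p/\sigma$ and $2\psi\le p$, we obtain $k''\ge\frac18\psi'e^{-2\psi}\ge e^{-p}/\sigma$. This proves the first half of ii).

Now let $\sigma/10\le t\le\sigma_J$. Choose $j$ with $t\le\sigma_j\le10t$, and with $\sigma_j\le2t$ if $t\ge\sigma$. On the complex disc $|\zeta-t|\le t/10$, every factor of $\beta$ has modulus at most one. Therefore
$$|\beta(\zeta)|\le\Big(\frac{\sigma_j-0.9t}{\sigma_j+0.9t}\Big)^{2p}\le e^{-3.6\,pt/\sigma_j}.$$
Since $k(-\zeta)=\zeta\beta(\zeta)/(1-\beta(\zeta))$ has modulus at most $2t|\beta(\zeta)|$ there, Cauchy's estimates give
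$$|k'(-t)|\le20e^{-p/3}\le\eta^2/50,$$
and, if $t\ge\sigma$,
$$|k''(-t)|\le400e^{-1.8p}/t\le e^{-3p/2}/\sigma .$$
This completes ii).

For $t\ge\sigma_J$, the function $\beta$ increases and takes values in $[0,1)$. Hence $t\mapsto k(-t)$ increases, and $k'(-t)\le0$. Together with i) and the convexity of $k$ on $[-\sigma/10,0]$, these bounds prove iii). □

We now minimize $G$ in $Y$. Put
$$D_l(\mu):=c_l\big(I+\omega_l^{-2}(A-\mu I)^2\big),\qquad y_l(\mu):=c_lD_l(\mu)^{-1}b .$$
Completing the squares and using Lemma 2.2 i), we find that, up to an additive constant,
$$G(\mu,Y)=\Phi(\mu)+\sum_l\big\langle D_l(\mu)(y_l-y_l(\mu)),\,y_l-y_l(\mu)\big\rangle, \tag{3}$$
where
$$\Phi(\mu):=\frac{\eta^2}{4}\mu+\sum_ib_i^2\,k(\lambda_i-\mu).$$

**Lemma 2.3**

*i) If $\mu\ge\lambda_1+\sigma/10$, then $\Phi'(\mu)\ge\eta^2/5$.*

*ii) Under (O), if $\mu\le\lambda_1$, then $\Phi'(\mu)\le-\eta^2/5-c_0\eta^2(\lambda_1-\mu)$.*

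*iii) Under (O) and (G), $\Phi''\ge\eta^{11}$ on $[\lambda_1,\lambda_1+\sigma/10]$. Moreover, $G$ has a unique critical point $(\mu^*,Y^*)$, with $\mu^*$ in this interval and $y_l^*=y_l(\mu^*)$. For a moderate $K$,*
$$\|\nabla G(\mu,Y)\|\ge K^{-1}\min\big\{1,\|(\mu,Y)-(\mu^*,Y^*)\|\big\}\quad\text{for all }(\mu,Y). \tag{4}$$

**Proof:** We have $\Phi'(\mu)=\eta^2/4-\sum_ib_i^2k'(\lambda_i-\mu)$ and $\sum_ib_i^2=1$. Part i) follows from Lemma 2.2 iii). For ii), apply Lemma 2.2 i) to the term $i=1$, and Lemma 2.2 iii) to the others, for which $\lambda_i-\mu\ge-1$.

In iii), we have $\lambda_i-\mu\in[-2,-\sigma]$ for $i\ge2$. By Lemma 2.2 ii),
$$\Phi''\ge\frac{\eta^2e^{-p}-e^{-3p/2}}{\sigma}\ge\frac{\eta^2e^{-p}}{2\sigma}\ge\eta^{11}.$$
Thus $\Phi'$ has a unique zero $\mu^*$, and
$$|\Phi'(\mu)|\ge\eta^{11}\min\{1,|\mu-\mu^*|\}\quad\text{for all }\mu. \tag{5}$$

Let $g_l:=\nabla_{y_l}G=2D_l(y_l-y_l(\mu))$. For every real $\mu$, we have $D_l\succeq c_lI$, $\pm D_l'\preceq D_l/\omega_l$ and $\|y_l'(\mu)\|\le1/\omega_l$. Differentiating (3) therefore gives
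$$\|y_l-y_l(\mu)\|\le\frac{\|g_l\|}{2c_l},\qquad |\partial_\mu G-\Phi'(\mu)|\le\sum_l\Big(\frac{\|g_l\|}{\omega_l}+\frac{\|g_l\|^2}{4c_l\omega_l}\Big).$$
If $\|\nabla G\|\le1$, both $|\Phi'(\mu)|$ and $\|y_l-y_l(\mu)\|$ are thus at most a moderate multiple of $\|\nabla G\|$. With (5) and $\|y_l(\mu)-y_l^*\|\le|\mu-\mu^*|/\omega_l$, this proves (4). □

### 2.2 A quartic principle

From now on, $\varepsilon:=(\gamma\eta)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. In particular, $2\varepsilon<\min\{c_0\eta^2,\eta^{11}\}$. Define
$$Q(\mu,Y,Z,x):=G(\mu,Y,Z)+\varepsilon P_{\mu-\gamma}(x).$$
The first part of the next theorem, like Theorem 2.1, needs neither (O) nor (G).

**Theorem 2.4** *The value and gradient of the quartic polynomial $Q$ can be computed with at most $2m$ products with $A$ and $3m$ products with $B$. Moreover:*

*i) $Q$ is coercive. At each critical point, $x$ is zero or an eigenvector. Unless $x$ is an eigenvector for $\lambda_1$, the point is a saddle point, and the Hessian has a negative eigenvalue there.*

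*ii) Under (O), each critical point satisfies $\lambda_1<\mu<\lambda_1+\gamma^2$, and $x$ is zero or belongs to an eigenvalue larger than $\lambda_1-\gamma$.*

*iii) Under (O) and (G), $Q$ has exactly three critical points: two global minimizers and one saddle point with $x=0$.*

**Proof:** Besides the products listed after (2), we need only $Ab$, $Bb$, $Ax$ and $Bx$. Coercivity follows from (2), from $2\varepsilon<c_0/2$, and from
$$P_{\mu-\gamma}(x)\ge\tfrac12\|x\|^4-2(|\mu|+3)^2 .$$

By (3), the critical points are characterized by $y_l=y_l(\mu)$ and
$$Ax=(\|x\|^2+\mu-\gamma)\,x,\qquad \Phi'(\mu)+2\varepsilon\|x\|^2=0. \tag{6}$$
Hence $x$ is zero or an eigenvector. Also $\Phi'(\mu)\le0$, so $\mu<\lambda_1+\sigma/10$ by Lemma 2.3 i).

Suppose that $x$ is not an eigenvector for $\lambda_1$. The second derivative of $P_{\mu-\gamma}$ along a unit leading eigenvector is then $4(\|x\|^2+\mu-\gamma-\lambda_1)$. This is negative, both for $x=0$ and for a lower eigenvector. Since $Q$ is strictly convex in $Y$, the point is a saddle point. This proves i).

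Assume (O). If $\mu\le\lambda_1$, then (6) gives
$$2\varepsilon\|x\|^2\le2\varepsilon(\lambda_1-\mu+\gamma)<\eta^2/5+c_0\eta^2(\lambda_1-\mu),$$
which is incompatible with (6) and Lemma 2.3 ii). So $\mu>\lambda_1$. The eigenvalue of a nonzero $x$ exceeds $\mu-\gamma$, which proves ii).

Assume also (G). If $x=0$, then (6) reduces to $\mu=\mu^*$. Otherwise $x=\pm(\lambda_1-\mu+\gamma)^{1/2}e_1$ and
$$\Phi'(\mu)+2\varepsilon(\lambda_1-\mu+\gamma)=0 .$$
The left side is strictly increasing on $[\lambda_1,\lambda_1+\sigma/10]$, so it has at most one zero there. A global minimizer exists and has $x\neq0$, and $Q$ is even in $x$. This proves iii). □

### 2.3 A principle with a single critical point

The remaining saddle point is forced by the symmetry $x\mapsto-x$. We break this symmetry with a vector built from $Y$. Let $q:=p/2$ and
$$u(Y):=\sum_{l=1}^qa_ly_l,\qquad a_l:=\prod_{\substack{1\le i\le q\\ i\ne l}}\frac{\omega_i^2}{\omega_i^2-\omega_l^2},$$
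$$v(Y):=\frac{u(Y)}{\sqrt{\|u(Y)\|_B^2+\nu^2}},\qquad \nu:=\gamma^3\eta e^{-p}.$$

Let $\ell(s):=\ln s$ for $s\ge1/2$, continued for $s<1/2$ by its second-order Taylor polynomial at $1/2$. Then $\ell$ is concave and $C^2$, and $0<\ell'\le4$ on $[0,\infty)$. Define
$$H(x,v):=\|x\|_B^2-\ell(\langle Ax,x\rangle)+\gamma^{-8}\big(\|x-v\|_B^2-\gamma^4\big)_+^3 .$$
The first two terms are the function $L$ with its singularity at the origin smoothed out. Our principle is
$$F(w):=G(\mu,Y,Z)+\varepsilon H(x,v(Y)),\qquad w=(\mu,Y,Z,x)\in\mathbb R^{1+(2m-1)n}.$$

**Theorem 2.5** *The function $F$ is $C^2$ and coercive on the whole space. Its value and gradient can be computed with at most $2m$ products with $A$ and $3m$ products with $B$, where $m=O(\ln(1/\gamma)\ln(1/\eta))$. Under (O) and (G):*

*i) $F$ has exactly one critical point $w^*$, which is its global minimizer. The last component of $w^*$ is $e_1$, and*
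$$\min F=\min G+\varepsilon(1-\ln\lambda_1).$$

*ii) For an absolute constant $C$ and every $w$,*
$$\|\nabla F(w)\|\ge(\gamma\eta)^C\min\{1,\|w-w^*\|\}.$$
*In particular, $\nabla^2F(w^*)$ is positive definite.*

**Proof:** The number of products is as in Theorem 2.4, because $Bv(Y)$ is a combination of the vectors $By_l$. Since $\|v(Y)\|\le1$, the function $H(x,v(Y))$ is bounded below, and it is coercive in $x$ uniformly in $Y$. Hence $F$ is coercive. We prove i) and ii) in three steps.

*Step 1: the vector $v$.* By (1),
$$|a_l|\le\prod_{i\ne l}\frac{\omega_i}{|\omega_i-\omega_l|}\le\frac{(4p/\pi)^{q-1}}{(l-1)!\,(q-l)!}\le e^{3p}.$$
So $Y\mapsto v(Y)$ has a moderate Lipschitz constant.

The $a_l$ are the partial fraction coefficients of $\pi_q(t):=\prod_{l=1}^q\omega_l^2/(t^2+\omega_l^2)$. Hence $u(Y^*)=\pi_q(A-\mu^*I)\,b$. Since $|\lambda_1-\mu^*|\le\sigma/10$ and $\omega_l\ge\pi l\sigma/(4p)$, Euler's product for $\sinh$ gives
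$$\frac1{\pi_q(\lambda_1-\mu^*)}\le\prod_{l\ge1}\Big(1+\frac{(0.4p)^2}{\pi^2l^2}\Big)\le e^p .$$
For $i\ge2$, we have $\mu^*-\lambda_i\ge\gamma$. As $\omega_q\le\gamma^2$, this gives $\pi_q(\lambda_i-\mu^*)\le\gamma^p$.

Thus $u(Y^*)=\alpha(e_1+r)$, where $\alpha\ge\eta e^{-p}$, $r\perp e_1$ and $\|r\|\le\gamma^pe^p/\eta\le\gamma^3$. Since $\nu/\alpha\le\gamma^3$, it follows that
$$\|v(Y^*)-e_1\|\le2\gamma^3. \tag{7}$$

*Step 2: the function $H$.* We claim that if $\|v-e_1\|\le\gamma^2/2$, then $\nabla_x^2H(\cdot,v)\succeq\frac\gamma2I$ everywhere and $H(\cdot,v)$ is minimized at $e_1$.

Write $\tilde L(x):=\|x\|^2-\ell(\langle Ax,x\rangle)$ and $a:=\langle Ax,x\rangle$. Suppose first that $\rho:=\|x-e_1\|\le3\gamma^2$. Near such a point $\tilde L=L$, and
$$\nabla^2L(x)=2I-2A/a+4(Ax/a)(Ax/a)^T .$$
At $e_1$, the eigenvalues of this matrix are $4$ and $2(1-\lambda_i/\lambda_1)\ge\gamma$ for $i\geq 2$. Moreover, $|\lambda_1/a-1|\le3\rho$ and $\|Ax/a-e_1\|\le5\rho$. Hence
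$$\|\nabla^2L(x)-\nabla^2L(e_1)\|\le50\rho\le\gamma/2 .$$
The penalty term is convex, so the claimed bound holds at $x$.

Suppose next that $\rho>3\gamma^2$. Then $\|x-v\|^2-\gamma^4\ge5\gamma^4$, and the Hessian of the penalty is at least $6\gamma^{-8}(5\gamma^4)^2I=150I$. On the other hand, $\nabla^2\tilde L\succeq2I-2\ell'(a)A\succeq-14I$. The bound holds again.

The penalty vanishes near $e_1$, so $\nabla_xH(e_1,v)=0$. This proves the claim.

We also need a bound that is valid for every $\|v\|\le1$:
$$\|\nabla_xH(x,v)\|\le1\quad\Longrightarrow\quad\|\nabla_vH(x,v)\|\le37. \tag{8}$$
We have $\|\nabla\tilde L(x)\|\le18\|x\|$. If $\|x\|>2$, the gradient of the penalty has norm at least $\gamma^{-8}\|x\|$, so that $\|\nabla_xH\|>1$. Thus $\|x\|\le2$ in (8), and the conclusion follows from $\nabla_vH=\nabla\tilde L-\nabla_xH$.

*Step 3: points with a small gradient.* Put $w^*:=(\mu^*,Y^*,e_1)$. By (7), the penalty vanishes near $w^*$. So $w^*$ is a critical point, and $F(w^*)$ has the value stated in i).

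Let $w$ be any point with $g:=\|\nabla F(w)\|\le\varepsilon\gamma^3/4$. Then $\|\nabla_xH\|\le g/\varepsilon\le1$. By (8) and the Lipschitz bound on $v$,
$$\|\nabla G(\mu,Y)\|\le K_1\varepsilon ,$$
where $K_1$ is moderate and does not depend on $C_0$. For $C_0$ large enough, (4) and the same Lipschitz bound give $\|v(Y)-v(Y^*)\|\le\gamma^3$. By (7), $\|v(Y)-e_1\|\le\gamma^2/2$. Step 2 now yields
$$\|x-e_1\|\le\frac{2g}{\varepsilon\gamma}\le\frac{\gamma^2}{2}.$$
Consequently $\|x-v(Y)\|\le\gamma^2$, and the gradient of the penalty vanishes at $w$. Hence $\|\nabla G(\mu,Y)\|\le g$, and (4) gives $\|(\mu,Y)-(\mu^*,Y^*)\|\le Kg$.

We have shown that $\|w-w^*\|$ is at most a moderate multiple of $g$. This is the inequality in ii) when $g\le\varepsilon\gamma^3/4$, and for larger $g$ that inequality is immediate.

It follows that $w^*$ is the only critical point. By coercivity it is the global minimizer. Its Hessian is therefore positive semidefinite, and it is nonsingular by the inequality in ii). □

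By part ii), any sequence along which $\nabla F$ tends to zero converges to $w^*$. A minimization method that drives the gradient to zero thus finds $e_1$ from every starting point, with no exceptional set. The nonsingular Hessian, which is the property used in [12] to design Newton-type methods, is retained.

## 3 The number of products needed to remove the saddle points

We now show that substantially cheaper principles do not exist, even when $B=I$. Let $\mathcal C$ be the set of all $(A,b)$ that satisfy our normalization, (O) and (G), with $B=I$.

An *$r$-product principle* is a family of differentiable functions $F_{A,b}$, on a common open subset of a Euclidean space of any dimension, together with a deterministic evaluation procedure. The procedure receives $b$ and a point $w$. It forms at most $r$ products with $A$, which it may choose adaptively, and has no other access to $A$. It returns $\nabla F_{A,b}(w)$ and a vector of $\mathbb R^n$, called the output at $w$.

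The functions $L$, $Q$ and $F$ are of this kind, with output $x$. The dependence on $n$, $\gamma$ and $\eta$ may be arbitrary.

**Theorem 3.1** *Put $\Lambda:=\ln(1/(2\gamma))$, and assume that $\eta\Lambda<1$. Suppose that an $r$-product principle has the following two properties for every $(A,b)\in\mathcal C$:*

*i) at some critical point, the output is an eigenvector for $\lambda_1$;*

*ii) at no critical point is the output an eigenvector for a smaller eigenvalue.*

*Then*
$$r+2\ \ge\ \min\Big\{n,\ \frac{\Lambda}{\pi^2}\ln\frac1{\eta\Lambda}\Big\}.$$

The proof is an adversary argument of the type used in [13], applied at a single critical point. Its quantitative part concerns a Cauchy matrix. The link between such matrices and rational approximation is studied in [4].

**Proof:** Put
$$h:=\frac{\pi^2}{\ln(1/(\eta\Lambda))},\qquad N:=\min\{n-1,\lfloor\Lambda/h\rfloor\}.$$
It suffices to prove that $r+1\ge N$, so suppose that $r+1<N$.

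Let $s_j:=\gamma e^{(j-1)h}\in[\gamma,1/2]$ for $1\le j\le N$. Index the coordinates from $0$, and take
$$A=\operatorname{diag}\big(\tfrac32,\tfrac32-s_1,\dots,\tfrac32-s_N,1,\dots,1\big),$$
$$b=\Big(\tfrac1{\sqrt2},\tfrac1{\sqrt{2N}},\dots,\tfrac1{\sqrt{2N}},0,\dots,0\Big)^T .$$
Then $(A,b)\in\mathcal C$. Choose a critical point $w$ whose output $x$ is an eigenvector for $3/2$. Let $V$ be the span of $x$ and of the vectors that the procedure multiplies by $A$ at $w$. Thus $\dim V<N$.

Write $\mu_j:=\frac32+s_j$. We claim that, for some $j$,
$$\operatorname{dist}\big(b,(\mu_jI-A)V\big)\ge\eta. \tag{9}$$
Otherwise there are $y_j\in V$ such that the vectors $f_j:=b-(\mu_jI-A)y_j$ satisfy $\|f_j\|<\eta$. For $1\le i,j\le N$, the $i$-th coordinate of this relation gives
$$\sqrt{s_is_j}\,(y_j)_i=\frac{T_{ij}}{\sqrt{2N}}-T_{ij}(f_j)_i,\qquad T_{ij}:=\frac{\sqrt{s_is_j}}{s_i+s_j}=\frac1{2\cosh((i-j)h/2)} .$$
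The matrix on the left is singular, because the $y_j$ are linearly dependent. The matrix with entries $T_{ij}(f_j)_i$ has Frobenius norm at most $\sqrt N\eta/2$. Hence the smallest singular value of $T$ is less than $N\eta$.

On the other hand,
$$\frac1{2\cosh(t/2)}=\int_{\mathbb R}\frac{e^{it\xi}}{2\cosh\pi\xi}\,d\xi .$$
For a real unit vector $a$, restricting the integral to $|\xi|\le\pi/h$ and using Parseval's identity gives
$$\langle Ta,a\rangle=\int_{\mathbb R}\Big|\sum_ja_je^{ijh\xi}\Big|^2\frac{d\xi}{2\cosh\pi\xi}\ \ge\ \frac\pi h\,e^{-\pi^2/h}=\frac{\pi\eta\Lambda}{h}\ \ge\ \pi N\eta .$$
This contradiction proves (9).

Fix $j$ as in (9), and let $f$ be the component of $b$ orthogonal to $(\mu_jI-A)V$. Then $\|f\|\ge\eta$. The vector $u:=(\mu_jI-A)f$ is orthogonal to $V$, and $\langle u,f\rangle>0$ because $\mu_jI-A$ is positive definite. Define
$$A':=A+\frac{uu^T}{\langle u,f\rangle}.$$
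Then $A'$ agrees with $A$ on $V$, and $A'f=\mu_jf$. By interlacing for a positive rank-one update, all the other eigenvalues of $A'$ lie in $[1,3/2]$. So $\mu_j\le2$ is the largest eigenvalue of $A'$, and its gap is at least $s_j\ge\gamma$. Moreover,
$$\langle b,f/\|f\|\rangle=\|f\|\ge\eta .$$
Thus $(A',b)\in\mathcal C$.

At the point $w$, the procedure receives the same products from $A'$ as from $A$. Hence $w$ is a critical point of $F_{A',b}$, with the same output $x$. But $A'x=\frac32x$ and $\frac32<\mu_j$, which contradicts ii). □

If $\eta\le\Lambda^{-2}$ and $n\ge\Lambda\ln(1/\eta)$, the theorem gives
$$r+2\ge\frac{\Lambda\ln(1/\eta)}{2\pi^2}.$$
In this range, Theorems 2.4 and 2.5 are optimal up to an absolute factor.

The theorem also shows that neither assumption can be dropped at this cost. Letting $\eta\to0$ shows that a principle valid without (O) needs at least $n-2$ products. Taking $\Lambda=1/(e\eta)$ shows that one valid without (G) needs at least a constant multiple of $\min\{n,1/\eta\}$, less two.

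## 4 Conclusion

The saddle points in the theorem of Mongeau and Torki can all be removed, without linear solves and without prior knowledge of a separating shift. Given a gap bound $\gamma$ and an overlap bound $\eta$, the price is $O(\ln(1/\gamma)\ln(1/\eta))$ products per gradient, and this order is optimal in the range stated after Theorem 3.1. With a random vector $b$, the cost is $O(\ln(1/\gamma)\ln(n\|B\|/\delta))$ for failure probability $\delta$.

These results concern the critical points and the cost of one evaluation. We have not optimized the exponents in Theorem 2.5, and we do not claim that minimizing $F$ is faster than Lanczos-type methods [5, 10]. The lower bound applies to principles valid on all of $\mathcal C$, and does not cover randomized principles that are allowed to fail with small probability.
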